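\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}

\title{Limits of Acceleration for Anytime Feasible Algorithms with Equality and Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equality constraints are often handled by solving them for a set of dependent variables, so that every iterate is feasible. We show that this can make acceleration impossible, even when the objective, the constraint functions and the reduced loss are all smooth and convex. Let $L$ and $\bar L$ be the smoothness constants of the Lagrangian and of the reduced loss, and let $D$ be the diameter of the initial sublevel set. We prove that the dimension-free minimax error after $N$ feasible evaluations is of order $D^2\min\{L/N,\bar L/N^2\}$. Evaluations away from the constraint manifold give a feasible output with error $O(LD^2/N^2)$. The lower bound holds for randomized algorithms with access to derivatives of every order. We also give two anytime feasible algorithms whose accelerated rates do not involve $\bar L$, one for known constraints and one for a small number of unknown constraints.
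\end{abstract}

\section{Introduction}
High-order tuners (HT) are momentum algorithms that originate in adaptive control~\cite{gaudio} and have been extended to smooth convex losses~\cite{moreu}. Parashar, Srivastava and Annaswamy~\cite{source} applied them to problems with equality and box constraints. They eliminate the dependent variables, give conditions under which the reduced loss is convex, and choose gains that keep the iterates in the box. Their goal is acceleration together with anytime feasibility. Their theorem asserts convergence without a rate, and it requires a smooth reduced loss. Elimination can make that loss far less smooth than the original data, and in their own example its gradient is unbounded. This raises the question of whether \emph{any} anytime feasible algorithm has an accelerated rate governed by the smoothness of the original problem.

The question extends beyond HT. Elimination underlies the generalized reduced gradient method~\cite{grg}, single shooting~\cite{biegler}, and equality completion in neural networks~\cite{dc3}. Such reduced-space methods have long been compared with full-space methods, which satisfy the equations only in the limit. The comparisons rest on local convergence analysis and on experiments~\cite{biegler,lifted,lampel}. To our knowledge, no separation in oracle complexity was known for convex data.

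On the full-space side, Zhang and Lan~\cite{zhanglan} obtain an $O(1/N^2)$ rate governed by the smoothness of the Lagrangian, using infeasible evaluations. On the reduced-space side, one can run Nesterov's method in a chart, and the rate then depends on the smoothness of the composed loss; see~\cite{bhaya} for a recent treatment. Lower bounds are known for nonconvex equality-constrained problems~\cite{shiwang}, for non-Euclidean smoothness~\cite{guzman}, and for negatively curved manifolds~\cite{cb}. They do not compare feasible and infeasible evaluations of the same problem.

We answer the question in the negative and determine the optimal rate of anytime feasible algorithms up to an absolute constant. If the smoothness of the reduced loss is unrestricted, accuracy $\epsilon$ takes $\Theta(LD^2/\epsilon)$ feasible evaluations, whereas $O(\sqrt{LD^2/\epsilon})$ infeasible ones suffice. We then show that the obstruction requires constraints that are both unknown and numerous.

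Section II defines the problem class and states the main theorem. Section III proves the lower bound. Section IV presents the two accelerated feasible algorithms and revisits the example of~\cite{source}. Section V lists the questions that remain.

\subsection*{Notation}
Norms are Euclidean, vector inequalities are componentwise, and $\Pi_K$ is the projection onto $K$. For $x=(\theta,z)$ we write $[x]_\theta=\theta$. A function is $L$-smooth if its gradient is $L$-Lipschitz. By~\cite[Theorem 2.1.5]{nesterov}, a convex $L$-smooth function $\phi$ on a Euclidean space satisfies
\begin{align}
\tfrac1{2L}\|\nabla\phi(u)-\nabla\phi(x)\|^2
&\le\phi(u)-\phi(x)-\ip{\nabla\phi(x)}{u-x}\nonumber\\
&\le\tfrac L2\|u-x\|^2.\label{eq:coco}
\end{align}
Conversely, for convex $\phi$ the second inequality implies $L$-smoothness.

\section{Variable Reduction for a Class of Nonconvex Problems}
We study
\begin{equation}\label{eq:problem}
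\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad\theta\in I,
\end{equation}
where $x=(\theta,z)\in\real^m\times\real^r$, $h$ has $r$ components, and $I$ is a compact box with nonempty interior. A starting point $\theta_0\in I$ is given. Let $\Lc_\lambda=f+\lambda^Th$. The class $\Pc(L,\bar L,D)$ consists of the problems, of any dimensions, with the following properties.
\begin{itemize}
\item[(A1)] The functions $f$ and $h_i$ are convex and continuously differentiable on $\real^{m+r}$. There is a continuous map $p:I\to\real^r$ such that $h=0$ and $\nabla_zh$ is invertible at each point $x(\theta)=(\theta,p(\theta))$.
\item[(A2)] The adjoint multiplier $\lambda(\theta)$, defined by $\nabla_z\Lc_{\lambda(\theta)}(x(\theta))=0$, is nonnegative for all $\theta\in I$.
\item[(A3)] For each $\theta\in I$, the function $\Lc_{\lambda(\theta)}$ is $L$-smooth.
\item[(A4)] The reduced loss $l(\theta)=f(x(\theta))$ is $\bar L$-smooth on $I$. We allow $\bar L=\infty$.
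\item[(A5)] The set $\{x(\theta):\theta\in I,\ l(\theta)\le l(\theta_0)\}$ has diameter at most $D$.
\end{itemize}
Assumption (A2) is the multiplier form of the sign conditions in~\cite[Propositions II.1 and II.2]{source}. For example, it holds when $h=p(\theta)-z$ and $\nabla_zf\ge0$. Let $\theta^*$ minimize $l$ on $I$, and put $l^*=l(\theta^*)$, $x^*=x(\theta^*)$ and $x_0=x(\theta_0)$.

\begin{proposition}\label{prop:basic}
\longthmtitle{Properties of the reduced loss}
Let $\theta,\theta'\in I$, $x=x(\theta)$ and $\lambda=\lambda(\theta)$.
\begin{enumerate}
\item[(i)] $l(\theta)\le\Lc_\lambda(\theta,z)$ for all $z$.
\item[(ii)] $\nabla l(\theta)=\nabla_\theta\Lc_\lambda(x)$, and
\begin{align*}
l(\theta')\ge{}&l(\theta)+\ip{\nabla l(\theta)}{\theta'-\theta}\\
&+\tfrac1{2L}\|\nabla l(\theta)-\nabla_\theta\Lc_\lambda(x(\theta'))\|^2.
\end{align*}
\item[(iii)] If $[u]_\theta=\theta$ and $h(u)\le0$, then $\ip{\nabla f(x)}{u-x}\ge0$.
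\end{enumerate}
\end{proposition}
\begin{proof}
The convex function $\Lc_\lambda(\theta,\cdot)$ is stationary at $p(\theta)$, which gives (i). With $\lambda$ held fixed, $l=\Lc_\lambda(x(\cdot))$ on $I$, and $p$ is differentiable by the implicit function theorem. Since $\nabla_z\Lc_\lambda(x)=0$, the chain rule gives the formula in (ii), and \eqref{eq:coco} for $\Lc_\lambda$ gives the inequality. In (iii), $u-x$ has no $\theta$-component. Hence $\ip{\nabla f(x)}{u-x}=-\lambda^T\nabla h(x)(u-x)\ge-\lambda^Th(u)\ge0$.
\end{proof}

Thus $l$ is convex, and $x^*$ solves both \eqref{eq:problem} and its relaxation with $h\le0$.

\subsection{Feasible and unrestricted algorithms}
An algorithm is given $I$, $x_0$ and the class parameters. It makes $N$ adaptive queries and returns some $\hat\theta\in I$. Its error is $l(\hat\theta)-l^*$, the suboptimality of the feasible point $x(\hat\theta)$. Computation between queries is free.

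A \emph{feasible query} submits $\theta\in I$ and receives $x(\theta)$ together with $f$, $\nabla f$ and the full Jacobian $\nabla h$ at that point. This models a plant measured at steady state, or a simulator whose internal iterations are hidden. Algorithm 2 of~\cite{source} uses only such local information at feasible points. An \emph{unrestricted query} receives $f,h,\nabla f,\nabla h$ at any chosen point of $I\times\real^r$.

Let $\mathcal E_N^{\rm feas}$ and $\mathcal E_N^{\rm all}$ be the minimax expected errors over $\Pc(L,\bar L,D)$ of randomized algorithms that use, respectively, feasible queries only and queries of both kinds.

\begin{theorem}\label{thm:main}
\longthmtitle{The cost of anytime feasibility}
For all $N\ge1$, $L,D>0$ and $\bar L\in(0,\infty]$,
\[
10^{-7}\min\Big\{\frac LN,\frac{\bar L}{N^2}\Big\}
\le\frac{\mathcal E_N^{\rm feas}}{D^2}
\le2\min\Big\{\frac LN,\frac{\bar L}{N^2}\Big\},
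\]
whereas $\mathcal E_N^{\rm all}\le2\min\{L,\bar L\}D^2/N^2$.
\end{theorem}

A feasible algorithm can therefore accelerate with the constant $\bar L$, or use the constant $L$ without acceleration. No algorithm improves on the better of these two options by more than a constant factor. The new part of the theorem is the lower bound. The upper bounds use known methods, and we verify them next.

\subsection{Upper bounds}
For a point $\bar x$, define
\[
C(\bar x)=\{u\in I\times\real^r:h(\bar x)+\nabla h(\bar x)(u-\bar x)\le0\}.
\]
This polyhedron contains $x^*$. On $C(\bar x)$, the linearization of $\Lc_\lambda$ at $\bar x$ is at most that of $f$, for every $\lambda\ge0$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
\emph{Unrestricted queries.} We use a variant of the method of~\cite{zhanglan}. Let $a_n=n/(2L)$, $A_n=n(n+1)/(4L)$, $\hat x_0=\nu_0=x_0$, and
\begin{align*}
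\bar x_n&=(A_{n-1}\hat x_{n-1}+a_n\nu_{n-1})/A_n,\\
\nu_n&=\arg\min_{u\in C(\bar x_n)}a_n\ip{\nabla f(\bar x_n)}u+\tfrac12\|u-\nu_{n-1}\|^2,\\
\hat x_n&=(A_{n-1}\hat x_{n-1}+a_n\nu_n)/A_n.
\end{align*}
Return $\hat\theta=[\hat x_N]_\theta$, and let $\lambda=\lambda(\hat\theta)$. Convexity, (A3) and $La_n^2\le A_n$ give the first inequality below. Optimality of $\nu_n$ and convexity of $f$ give the second:
\begin{align*}
&A_n\Lc_\lambda(\hat x_n)-A_{n-1}\Lc_\lambda(\hat x_{n-1})\\
&\le a_n\big(f(\bar x_n)+\ip{\nabla f(\bar x_n)}{\nu_n-\bar x_n}\big)+\tfrac12\|\nu_n-\nu_{n-1}\|^2\\
&\le a_nl^*+\tfrac12\|\nu_{n-1}-x^*\|^2-\tfrac12\|\nu_n-x^*\|^2.
\end{align*}
Summing and using Proposition~\ref{prop:basic}(i), we get $l(\hat\theta)-l^*\le D^2/(2A_N)\le2LD^2/N^2$.

\emph{Feasible queries, constant $\bar L$.} Apply the same iteration to $l$ on $I$, with no $h$ and with $\bar L$ in place of $L$, as in~\cite{at}. All its query points lie in $I$, and a feasible query determines $\nabla l$. The error is at most $2\bar LD^2/N^2$.

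\emph{Feasible queries, constant $L$.} Given $x_n=x(\theta_n)$, let $u_n$ minimize
\[
f(x_n)+\ip{\nabla f(x_n)}{u-x_n}+\tfrac L2\|u-x_n\|^2
\]
over $C(x_n)$, and set $\theta_{n+1}=[u_n]_\theta$. By Proposition~\ref{prop:basic}(i) and (A3), $l(\theta_{n+1})\le\Lc_{\lambda(\theta_{n+1})}(u_n)$ is at most this minimum. The segment from $x_n$ to $x^*$ lies in $C(x_n)$. Hence $\epsilon_n=l(\theta_n)-l^*$ is nonincreasing, and by (A5)
\begin{equation}\label{eq:proxlin}
\epsilon_{n+1}\le(1-\tau)\epsilon_n+\tau^2LD^2/2\quad\text{for all }\tau\in[0,1].
\end{equation}
Taking $\tau=2/(n+2)$ gives $\epsilon_N\le2LD^2/(N+2)$ by induction.
\end{proof}

\section{Lower Bound for Anytime Feasible Algorithms}
We prove a stronger statement than Theorem~\ref{thm:main} needs. It allows parallel queries, and it reveals $f$ and $h$ on a ball around each feasible point. It therefore covers derivatives of every order and evaluations close to the manifold.

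\begin{theorem}\label{thm:lower}
\longthmtitle{Lower bound for local oracles}
Let $N,Q\ge1$ and $N'=N(1+\lceil\log_2Q\rceil)$. Consider a randomized algorithm that makes $N$ rounds of $Q$ queries $\theta\in I$. For each query it receives $x(\theta)$ and the restrictions of $f$ and $h$ to the ball of radius $D/(1000N')$ around $x(\theta)$. Then there is a problem in $\Pc(L,\bar L,D)$ with $m,r=O(N'^2)$ on which
\[
\E\,l(\hat\theta)-l^*\ge10^{-7}D^2\min\{L/N',\bar L/N'^2\}.
\]
In this problem, $h(\theta,z)=0$ has exactly one solution $z$ for each $\theta\in I$.
\end{theorem}

The reduced loss will be a smoothed maximum whose pieces are found one at a time, as in~\cite{nem94,guzman}. The difficulty is that the oracle returns the whole Jacobian of $h$, which in a direct encoding would reveal all the pieces at once.

To prevent this, we make one dependent variable $t$ act as a clock, which the objective pushes forward. At time $t_j$, one constraint in the $j$th group starts to tighten. It stops the clock unless $\theta$ has put weight on it. Before $t_j$ it is identical to the other constraints in its group, and a budget prevents $\theta$ from putting enough weight on all of them. Slack variables enter quadratically, which keeps the sublevel set bounded although there are many constraints.

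\subsection{The hard problems}
Fix an integer $k\ge2$, and let $\delta=1/(4k)$ and $t_j=j/k=4j\delta$. Define
\[
H(u)=\begin{cases}0,&u\le0,\\u^2/(2\delta),&0\le u\le\delta,\\u-\delta/2,&u\ge\delta,\end{cases}
\]
\[
P(u)=\frac1\delta\int_0^uH(w)\,dw,\qquad\psi(u)=-u+\frac{\min\{u,0\}^2}{2\delta}.
\]
All three functions are convex and $(1/\delta)$-smooth. We have $H,P\ge0$ and $H(u)\ge u-\delta/2$. The function $\psi$ is a bijection of $\real$ with $\psi'\le-1$ and $\psi(0)=0$.

The independent variables are $\theta_{ji}\in[0,\sqrt\delta]$ for $1\le j\le k$ and $1\le i\le32k$, with $\theta_0=0$. We abbreviate
\[
y_{ji}=\theta_{ji}/\sqrt\delta\in[0,1],\qquad b_j=\textstyle\sum_iy_{ji}.
\]
The dependent variables are $z=((s_{ji}),(v_j),t)$. The problem is indexed by $\iota\in\{1,\dots,32k\}^k$. Let $\sigma_{ji}=1$ if $i=\iota_j$ and $\sigma_{ji}=0$ otherwise, and set
\begin{align*}
f&=-t+\textstyle\sum_{j,i}P(s_{ji})+\sum_jP(v_j),\\
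h_{ji}&=\sigma_{ji}H(t-t_j)-y_{ji}-\delta/2+\psi(s_{ji}),\\
h_j&=\sqrt\delta\,(t+b_j-2)-v_j,\\
h_0&=\textstyle\sum_{j,i}H(s_{ji})+\sqrt\delta\sum_jH(v_j)-\delta.
\end{align*}
There are $r=32k^2+k+1$ constraints. Let $t(\theta)$ denote the last coordinate of $x(\theta)$.

\begin{proposition}\label{prop:instance}
\longthmtitle{Membership in the class}
For every $\iota$, the equation $h(\theta,z)=0$ has exactly one solution for each $\theta\in I$, and the problem belongs to $\Pc(4k,144k^2,10)$. Moreover, for all $\theta\in I$ and all $j$,
\begin{gather}
t(\theta)\le t_j+y_{j\iota_j}+\tfrac52\delta,\qquad t(\theta)+b_j\le\tfrac72,\label{eq:block}\\
l(\theta)-l^*\ge1-t(\theta).\label{eq:gap}
\end{gather}
\end{proposition}
\begin{proof}
\emph{Elimination and (A1).} All the functions are convex and continuously differentiable. For given $\theta\in I$ and $t$, the equations $h_{ji}=h_j=0$ determine $s$ and $v$ uniquely.

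We have $s_{ji}>0$ exactly when $\sigma_{ji}H(t-t_j)>y_{ji}+\delta/2$. This inequality forces $i=\iota_j$ and $t-t_j>\delta$, where $H$ is affine. Therefore
\begin{equation}\label{eq:splus}
\max\{s_{ji},0\}=\sigma_{ji}\max\{t-t_j-\delta-y_{ji},0\}.
\end{equation}
After substituting $s$ and $v$, we obtain $f=F(y,t)$ and $h_0=\delta\,\partial_tF(y,t)$, where
\begin{align*}
F(y,t)=-t&+\textstyle\sum_jP(t-t_j-\delta-y_{j\iota_j})\\
&+\textstyle\sum_jP\big(\sqrt\delta(t+b_j-2)\big).
\end{align*}
The function $F$ is convex and $C^2$. Its derivative $\partial_tF$ equals $-1$ for very negative $t$ and tends to $+\infty$ as $t\to\infty$. At a zero of $\partial_tF$, some argument of $P$ is positive, so $\partial_t^2F>0$. Hence the zero is unique, and
\begin{equation}\label{eq:minF}
l(\theta)=\min_tF(y,t).
\end{equation}
The Jacobian of $(h_{ji},h_j)$ with respect to $(s,v)$ is diagonal and invertible. Its Schur complement in $\nabla_zh$ is $\delta\,\partial_t^2F>0$. Thus $\nabla_zh$ is invertible, and $p$ is continuous by the implicit function theorem.

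\emph{Multipliers, (A2) and (A3).} At $x(\theta)$ put
\[
\lambda_{ji}=P'(s_{ji}),\qquad\lambda_j=P'(v_j),\qquad\lambda_0=0.
\]
These numbers are nonnegative, and $h_0=0$ reads
\begin{equation}\label{eq:sum}
\textstyle\sum_{j,i}\lambda_{ji}+\sqrt\delta\sum_{j\ge1}\lambda_j=1.
\end{equation}
If $\lambda_{ji}>0$, then $s_{ji}>0$, so $\psi'(s_{ji})=-1$ and $\sigma_{ji}H'(t-t_j)=1$. It follows that the derivatives of $\Lc_\lambda$ in $s_{ji}$ and $v_j$ vanish, and by \eqref{eq:sum} so does its derivative in $t$. This proves (A2).

Up to an affine function, $\Lc_\lambda$ is the sum of the functions
\[
\textstyle\sum_{j,i}\lambda_{ji}\sigma_{ji}H(t-t_j),\quad P(s_{ji})+\lambda_{ji}\psi(s_{ji}),\quad P(v_j),
\]
each of which depends on a different scalar variable. Each is $(1/\delta)$-smooth, because $\sum\lambda_{ji}\le1$ and because $P$ and $\psi$ are curved on opposite half-lines. So (A3) holds with constant $4k$.

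\emph{Smoothness of $l$, (A4).} The Hessian of $F(\cdot,t)$ is block diagonal over the groups, and has norm at most $1/\delta+32k=36k$. The function $\min_tF(\cdot,t)$ is convex on $\real^m$, and at each point it is touched from above by some $F(\cdot,t)$. It is therefore differentiable and satisfies the upper bound in \eqref{eq:coco} with constant $36k$. Passing from $y$ to $\theta$ multiplies this constant by $1/\delta$, which gives $144k^2$.

\emph{The inequalities.} From $h_0=0$ we get $H(s_{ji})\le\delta$ and $H(v_j)\le\sqrt\delta$. Thus $s_{ji}\le3\delta/2$ and $v_j\le\sqrt\delta+\delta/2\le\frac32\sqrt\delta$. Together with \eqref{eq:splus} and $h_j=0$, this gives \eqref{eq:block}. By \eqref{eq:minF}, $l^*\le F(\sigma,1)=-1$. Since $l(\theta)\ge-t(\theta)$, \eqref{eq:gap} follows.

\emph{Diameter, (A5).} We have $l(\theta_0)\le F(0,0)=0$. On the sublevel set, therefore, $t\ge0$, and \eqref{eq:block} gives $t,b_j\in[0,7/2]$. It follows that
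\[
t^2\le\tfrac{49}4,\quad\|\theta\|^2\le\delta\textstyle\sum_jb_j\le\tfrac78,\quad\|v\|^2\le4\delta k=1.
\]
At most $k$ of the $s_{ji}$ are positive, and their squares sum to at most $\frac94k\delta^2<1$. A negative $s_{ji}$ satisfies
\[
s_{ji}^2\le2\delta\psi(s_{ji})\le2\delta(y_{ji}+\delta/2).
\]
These squares sum to at most $2\delta k(\frac72+16k\delta)=\frac{15}4$. Hence $\|x(\theta)\|<5$ on the sublevel set.
\end{proof}

\subsection{Information gained by feasible queries}
The objective $f$ does not depend on $\iota$. One unrestricted query with $t=2$ reveals all of $\iota$, since $\partial_th_{ji}=\sigma_{ji}$ there. We now show that a feasible query reveals only a bounded number of new entries on average. Define
\[
J(\theta)=\#\{j\in\{1,\dots,k\}:t_j<t(\theta)+\delta/2\}.
\]

\begin{proposition}\label{prop:info}
\longthmtitle{Locality and blocking}
\begin{enumerate}
\item[(i)] Suppose $J(\theta)\le j$ for the problem $\iota$. Then $x(\theta)$, $J(\theta)$, and the restrictions of $f,h$ to the ball of radius $\delta/2$ around $x(\theta)$ are the same for every problem $\iota'$ that agrees with $\iota$ in its first $j$ entries.
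\item[(ii)] For $1\le j<k$ there is a set $S_j(\theta)$, independent of $\iota$ and of size at most $16k$, such that $J(\theta)\ge j+1$ implies $\iota_j\in S_j(\theta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We may assume $j<k$. The ball lies in the half-space $t\le t_{j+1}$, on which $H(t-t_{j'})=0$ for all $j'>j$. The two problems coincide there. In particular, $x(\theta)$ solves the equations of problem $\iota'$, and it is their only solution at $\theta$.

(ii) Let $S_j(\theta)=\{i:y_{ji}>\delta\}$ if $b_j\le4$, and $S_j(\theta)=\emptyset$ otherwise. Its size is at most $4/\delta=16k$. If $J(\theta)\ge j+1$, then $t(\theta)>t_j+\frac72\delta>0$. By \eqref{eq:block}, $y_{j\iota_j}>\delta$ and $b_j\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=12N'$. We first treat the problems above with oracle radius $\delta/2$. Fix the internal randomness of the algorithm and draw $\iota$ uniformly. Regard $\theta_0$ as a query in round $0$ and $\hat\theta$ as a query in round $N+1$. Let $J_n$ be the largest value of $J$ among the queries in rounds $0,\dots,n$. Since $S_1(\theta_0)=\emptyset$, we have $J_0\le1$.

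Suppose $J_n=j$ for the problem $\iota$, and let $\iota'$ share its first $j$ entries. By Proposition~\ref{prop:info}(i) and induction over the rounds, all queries and answers up to round $n$ are the same for $\iota'$, and so is $J_n$. Thus the event $\{J_n=j\}$ is determined by $\iota_1,\dots,\iota_j$. Conditionally on this event and these entries, the queries of round $n+1$ are fixed, and $\iota_{j+1},\dots,\iota_k$ are independent and uniform.

Let $\theta$ be one of these queries and let $d\ge0$. If $J(\theta)\ge j+1+d$, then $\iota_{j'}\in S_{j'}(\theta)$ for $j'=j+1,\dots,j+d$. This has conditional probability at most $2^{-d}$. A union bound over the queries gives
\[
\E[J_{n+1}-J_n]\le\sum_{d\ge0}\min\{1,Q2^{-d}\}\le2+\lceil\log_2Q\rceil.
\]
Consequently,
\[
\E[J(\hat\theta)+1]\le2+(N+1)(2+\lceil\log_2Q\rceil)\le6N'=k/2.
\]
If $J(\hat\theta)<k$, then $t(\hat\theta)\le(J(\hat\theta)+1)/k$, and \eqref{eq:gap} gives
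\[
l(\hat\theta)-l^*\ge1-(J(\hat\theta)+1)/k.
\]
This also holds when $J(\hat\theta)=k$, since the right side is then negative. So the error averaged over $\iota$ is at least $1/2$. Averaging over the internal randomness, some fixed $\iota$ has expected error at least $1/2$.

Finally, replace $f,h,I$ by $\alpha f(\cdot/\beta)$, $h(\cdot/\beta)$ and $\beta I$, where
\[
\beta=\frac D{10},\qquad\alpha=\beta^2\min\Big\{\frac L{4k},\frac{\bar L}{144k^2}\Big\}.
\]
The multipliers and the error are multiplied by $\alpha$, distances by $\beta$, and both smoothness constants by $\alpha/\beta^2$. The scaled problems lie in $\Pc(L,\bar L,D)$. The oracle radius becomes $\beta\delta/2=D/(960N')$, and the expected error is at least
\[
\frac\alpha2=D^2\min\Big\{\frac L{9600N'},\frac{\bar L}{4147200N'^2}\Big\}.\qedhere
\]
\end{proof}

The case $Q=1$ completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
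The hard problems have convex $f$ and $h$ and a smooth convex reduced loss on a box, as in~\cite[Theorem III.3]{source}. Convexity of $l$ comes from (A2). We do not claim that $p$ is convex, which is one of the sufficient conditions used in~\cite{source}.
\end{remark}

\section{Accelerated Algorithms with Anytime Feasibility}
The hard problems have many constraints, and the algorithm does not know them. We show that both features are needed. For a smoothness constant $\Lambda$, set
\begin{equation}\label{eq:gains}
a_n=\frac n{4\Lambda},\qquad A_n=\frac{n(n+1)}{8\Lambda}.
\end{equation}
Then $A_n=A_{n-1}+a_n$, and $a_n^2\le A_{n-1}/\Lambda$ for $n\ge2$. Both proofs use the following inequality, valid whenever $g=\hat g+e$:
\begin{align}
a\ip g{w-u}&-\tfrac{a^2}2\|e\|^2\le\ip{a\hat g+w-\nu}{w-u}\nonumber\\
&+\tfrac12\|\nu-u\|^2-\tfrac12\|w-ae-u\|^2.\label{eq:fbf}
\end{align}
Expanding the squares shows that the right side exceeds the left by $\frac12\|\nu-w\|^2$.

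\subsection{Known constraints}
Suppose we can project onto $K=\{x\in I\times\real^r:h(x)\le0\}$, but can evaluate $f$ only at feasible points. Let $f$ be $L_f$-smooth. We may take $L_f\le L$ by \eqref{eq:coco}, because $\Lc_{\lambda(\theta)}-f$ is convex.

Algorithm~\ref{alg:ht} has the structure of an HT: a state $\nu$ integrates gradients, and $\theta$ follows through a filter. It combines optimistic iterate averaging~\cite{cutkosky,joulani} with Tseng's correction step~\cite{tseng}. What we add is that each averaged point can be moved onto the manifold at no cost, however large the move.

\begin{algorithm}[t]
\caption{Anytime feasible HT for known constraints}\label{alg:ht}
\begin{algorithmic}[1]
\STATE Use the gains \eqref{eq:gains} with $\Lambda=L_f$
\STATE $\nu_1=\Pi_K(x_0-a_1\nabla f(x_0))$, $\theta_1=[\nu_1]_\theta$, $x_1=x(\theta_1)$
\FOR{$n=2,3,\dots$}
\STATE $w_n=\Pi_K(\nu_{n-1}-a_n\nabla f(x_{n-1}))$
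\STATE $\theta_n=\theta_{n-1}+\frac2{n+1}([w_n]_\theta-\theta_{n-1})$
\STATE $x_n=(\theta_n,p(\theta_n))$
\STATE $\nu_n=w_n-a_n(\nabla f(x_n)-\nabla f(x_{n-1}))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
\longthmtitle{Acceleration for known constraints}
Algorithm~\ref{alg:ht} evaluates $\nabla f$ only at feasible points, and for all $n\ge1$,
\[
l(\theta_n)-l^*\le\frac{4L_f\|x_0-x^*\|^2}{n(n+1)}.
\]
\end{theorem}
\begin{proof}
Each $\theta_n$ is a convex combination of points of $I$. Let
\[
V_n=A_n(f(x_n)-l^*)+\tfrac12\|\nu_n-x^*\|^2.
\]
Proposition~\ref{prop:basic}(iii) and convexity give $f(x_1)\le f(\nu_1)$. Since $a_1\le1/L_f$, the usual projected gradient inequality then gives $V_1\le\frac12\|x_0-x^*\|^2$.

For $n\ge2$, put $g=\nabla f(x_n)$, $\hat g=\nabla f(x_{n-1})$ and $e=g-\hat g$. The point $u_n=(A_{n-1}x_{n-1}+a_nw_n)/A_n$ lies in $K$ and has $[u_n]_\theta=\theta_n$. Hence $\ip g{x_n}\le\ip g{u_n}$ by Proposition~\ref{prop:basic}(iii). Using \eqref{eq:coco} between $x_n$ and $x_{n-1}$, and convexity between $x_n$ and $x^*$, we get
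\begin{align*}
&A_n(f(x_n)-l^*)-A_{n-1}(f(x_{n-1})-l^*)\\
&\le\ip g{A_nx_n-A_{n-1}x_{n-1}-a_nx^*}-\tfrac{A_{n-1}}{2L_f}\|e\|^2\\
&\le a_n\ip g{w_n-x^*}-\tfrac{a_n^2}2\|e\|^2.
\end{align*}
The projection defining $w_n$ gives $\ip{a_n\hat g+w_n-\nu_{n-1}}{w_n-x^*}\le0$. By \eqref{eq:fbf}, $V_n\le V_{n-1}$, and the bound follows.
\end{proof}

\subsection{An academic example}
Apart from the properties of $f$, this proof uses only that $K$ is closed and convex, contains the graph of $p$, and satisfies the inequality of Proposition~\ref{prop:basic}(iii). It therefore applies to every continuous convex $p$ when $\nabla_zf\ge0$, with $K=\{x:\theta\in I,\ z\ge p(\theta)\}$. The reduced loss need not be differentiable or Lipschitz.

The example of~\cite{source} has $f=\log(e^\theta+e^z)$, $p(\theta)=4-\sqrt{1-\theta^2}$ and $I=[-1,1]$. Here $l'$ is unbounded, so no finite $\bar L$ exists. We may take $K$ to be the unit disk centered at $(0,4)$, which lies above the graph of $p$. Since $L_f=1/2$ and $\|x_0-x^*\|\le2$, Algorithm~\ref{alg:ht} stays on the circle and satisfies $l(\theta_n)-l^*\le8/(n(n+1))$ from every starting point.

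\subsection{Few unknown constraints}
We return to feasible queries with unknown $h$. Let $\Delta$ be the diameter of $I$, and let $G$ bound $\|\nabla_\theta\Lc_{\lambda(\theta)}(x(\theta'))\|$ over $\theta,\theta'\in I$. These two constants enter only through a logarithm.

By Proposition~\ref{prop:basic}(ii), the next reduced gradient is well predicted by the current Jacobian combined with the \emph{next} multiplier. That multiplier is unknown, so we search in $r+1$ dimensions. Low-dimensional multiplier searches inside accelerated methods appear in~\cite{xu,lezane}, without the restriction to a manifold. Our averaging step is an accuracy certificate in the sense of~\cite{nor}.

\begin{theorem}\label{thm:few}
\longthmtitle{Acceleration for few constraints}
For an integer $M\ge1$, let $W=\Delta(\Delta+MG/(4L))$ and
\[
T=\big\lceil3(r+1)\ln(1+MW/D^2)\big\rceil.
\]
Given $G$, a deterministic algorithm with at most $2+MT$ feasible queries attains error at most $13LD^2/M^2$.
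\end{theorem}
\begin{proof}
Use \eqref{eq:gains} with $\Lambda=L$, let $\eta=D^2/M$, and define
\[
V_n=A_n(l(\theta_n)-l^*)+\tfrac12\|\nu_n-\theta^*\|^2.
\]
Obtain $\theta_1$ from one step of the method in \eqref{eq:proxlin}, query it, and set $\nu_1=\theta_0$. Taking $\tau=1$ there gives $V_1\le5D^2/8$. For $2\le n\le M$, we use at most $T$ queries to find a queried point $\theta_n$ and a point $\nu_n\in I$ with $V_n\le V_{n-1}+\eta$. Then $V_M\le13D^2/8$, which proves the theorem.

\emph{One trial.} Write $a=a_n$ and $\nu=\nu_{n-1}$. Let $B$ be the matrix with columns $\nabla_\theta f,\nabla_\theta h_1,\dots,\nabla_\theta h_r$ evaluated at $x(\theta_{n-1})$. Given $w^j\in I$, query $\theta^j=(A_{n-1}\theta_{n-1}+aw^j)/A_n$ and define
\begin{gather*}
\hat g^j=B\,(1,\lambda(\theta^j)),\qquad e^j=\nabla l(\theta^j)-\hat g^j,\\
\Phi_j(u)=\ip{a\hat g^j+w^j-\nu}{w^j-u}.
\end{gather*}
The affine function $\Phi_j$ satisfies $|\Phi_j|\le W$ on $I$. Apply Proposition~\ref{prop:basic}(ii) at $\theta^j$, with $\theta'=\theta_{n-1}$ and weight $A_{n-1}$, and with $\theta'=\theta^*$ and weight $a$. Together with \eqref{eq:fbf}, this gives
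\begin{equation}\label{eq:trial}
A_n(l(\theta^j)-l^*)+\tfrac12\|w^j-ae^j-\theta^*\|^2\le V_{n-1}+\Phi_j(\theta^*).
\end{equation}

\emph{Averaging.} It suffices to choose at most $T$ trials such that
\begin{equation}\label{eq:cert}
\max_{u\in I}\min_j\Phi_j(u)\le\eta.
\end{equation}
Indeed, linear programming duality then gives convex weights $\xi_j$ with $\sum_j\xi_j\Phi_j\le\eta$ on $I$. Let $\theta_n$ be the trial point with the smallest loss, and let $\nu_n=\Pi_I\sum_j\xi_j(w^j-ae^j)$. Averaging \eqref{eq:trial} gives $V_n\le V_{n-1}+\eta$.

\emph{Choice of trials.} Let $Y_1=B^TI\subset\real^{r+1}$. Volumes and centroids are taken in the affine hull of $Y_1$. Let $\omega^j$ be the centroid of $Y_j$, and let $w^j$ minimize $\frac12\|w-\nu\|^2$ subject to $w\in I$ and $B^Tw=\omega^j$. The constraints are polyhedral, so there is a multiplier $\mu^j$ with $\ip{w^j-\nu+B\mu^j}{w^j-u}\le0$ for all $u\in I$. With $c^j=a(1,\lambda(\theta^j))-\mu^j$, it follows that
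\begin{equation}\label{eq:cut}
\Phi_j(u)\le\ip{c^j}{\omega^j-B^Tu}\quad\text{for all }u\in I.
\end{equation}
If the right side vanishes identically on $I$, then \eqref{eq:cert} holds and we stop. Otherwise set
\[
Y_{j+1}=\{\omega\in Y_j:\ip{c^j}{\omega^j-\omega}\ge0\}.
\]
By Gr\"unbaum's theorem~\cite{grunbaum}, a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-\exp(-1)<\exp(-1/3)$ of its volume. After $T$ trials, therefore,
\[
\operatorname{vol}Y_{T+1}<\gamma^{r+1}\operatorname{vol}Y_1,\qquad\gamma=\eta/(\eta+W).
\]
Suppose some $u\in I$ had $\Phi_j(u)>\eta$ for all $j$. Then every $\Phi_j$ would be nonnegative on $(1-\gamma)u+\gamma I$. By \eqref{eq:cut}, $Y_{T+1}$ would contain a translate of $\gamma Y_1$, contradicting the volume bound. This proves \eqref{eq:cert}.
\end{proof}

Up to a logarithmic factor, $O((r+1)\sqrt{LD^2/\epsilon})$ feasible queries therefore suffice for accuracy $\epsilon$, whatever the value of $\bar L$. This bounds the number of queries only. Computing exact centroids is expensive unless $r$ is small.

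\section{Conclusion and Future Work}
We determined the minimax rate of anytime feasible optimization with convex equality constraint functions, nonnegative adjoint multipliers and box constraints. Staying on the constraint manifold can square the number of evaluations. Randomization and higher derivatives do not remove this cost, and parallel queries reduce the number of rounds by at most a logarithmic factor. Acceleration governed by the original data is recovered when the constraints are known and, up to a logarithm, when their number is bounded.

Two questions remain open. The first is the exact dependence on $r$. For $LD^2=1$, Theorem~\ref{thm:few} shows that a lower bound of order $1/\epsilon$ needs at least about $\epsilon^{-1/2}$ constraints, while our construction uses order $\epsilon^{-2}$. The second is whether the obstruction persists when the unknown map $p$ is componentwise convex, or when the equations are an explicit recursion, as in single shooting.

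\begin{thebibliography}{99}
\bibitem{xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
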